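# Geodesic Tails of the Proximal Algorithm with Polyhedral Quasi Distance and Definable Data. Application to Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal algorithm with quasi distance when the objective is lower semicontinuous and definable on balls (for instance semialgebraic or real analytic) and the quasi distance is polyhedral (for instance an asymmetric weighted $\ell_1$ cost). We prove that every bounded sequence becomes, after finitely many steps, an exact geodesic to its limit. If the proximal steps are unique, it also ends on one of finitely many arcs, whose list depends only on the data and the limit. Among asymmetric norms, only the polyhedral ones have the geodesic property for all such objectives. In the model of habit formation with such data, a bounded consumption path reverses each good only finitely many times.

## 1 Introduction

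We are concerned with the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

for a proper lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, which need be neither convex nor smooth.

Moreno, Oliveira and Soubeyran [16] replaced the Euclidean distance in the proximal method of Martinet [15] and Rockafellar [17] by a quasi distance $q$:

$$x^{k+1}\in\arg\min\Big\{f(y)+\frac1{2\lambda_k}q^2(x^k,y):y\in\mathbb R^n\Big\}.\tag{1.2}$$

They read $q$ as a cost to change and the limit $x^*$ as a habit. For $q$ comparable to the Euclidean distance and $f$ satisfying the Kurdyka-Łojasiewicz inequality, they showed that bounded sequences have finite total cost $\sum_kq(x^k,x^{k+1})$, extending the work of Attouch and Bolte [1]. Bento and Soubeyran [2, 3] added inexact steps, other disutilities of change and upper bounds on the rate.

An agent who knew $x^*$ could reach it from $x^k$ at the cost $q(x^k,x^*)$. How much more is paid by the agent of (1.2), who looks only one period ahead? For the costs of the economic model of [16] and definable objectives, the answer is that from some period on nothing more is paid.

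Precisely, let $f$ be definable on balls in an o-minimal structure, let $q$ be polyhedral (Definition 3.1), and let $\inf_k\lambda_k>0$. Consider a bounded sequence that does not stop. It converges to a point $x^*$, and we prove the following.

1. For all large $k$,
$$\sum_{l\ge k}q(x^l,x^{l+1})=q(x^k,x^*).\tag{1.3}$$
Moreover, $q(x^k,x^*)$ eventually obeys one of finitely many scalar recursions (Theorem 5.1). For globally subanalytic data and bounded $\lambda_k$, this gives exact convergence rates (Corollary 5.2).

2. If the minimizer in (1.2) is unique for large $k$, the iterates eventually lie on a definable arc from a finite list depending only on $f$, $q$ and $x^*$. For the cost (2.1) of [16] and $f$ with isolated critical points, this holds without uniqueness for almost every choice of the unit costs (Theorem 5.2 and Corollary 5.3).

Conversely, for every nonpolyhedral asymmetric norm, (1.3) fails for some semialgebraic objective (Theorem 5.3). The Kurdyka-Łojasiewicz inequality cannot replace definability, even for strongly convex $f$ (Example 5.1).

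The closest results known to us concern the classical gradient flow. For analytic functions, Kurdyka, Mostowski and Parusiński [14] proved Thom's conjecture that the secants at the limit converge, and showed that the ratio of remaining length to distance tends to 1. Recent preprints extend the convergence of secants to $C^1$ definable functions [8] and give proofs of non-oscillation [19, 20].

Our conclusions are exact rather than asymptotic, and they are false for the Euclidean distance. For $f=\frac12(x_1^2+2x_2^2)$ and $\lambda_k=1$, the Euclidean method produces the sequence $(2^{-k},3^{-k})$, which never satisfies (1.3) and lies on no algebraic curve. With the $\ell_1$ distance, every sequence for this $f$ ends on one of eight half-lines. A precedent in the $\ell_1$ geometry is the piecewise linearity of the forward stagewise path for least squares [11].

We borrow two ideas. One is to compare $f$ with the distance to the limit by means of a control function [14]. The other is to select a slowest point on each level set [13, 6, 7]. We make this selection on the joint level sets of the value and the distance. This produces a surface, and polyhedrality turns one of its coordinates into a control function.

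Section 2 states the question in the model of habit formation. Section 3 collects facts on quasi distances and definable sets. Section 4 presents the algorithm and proves its convergence. The main results are in Section 5, and Section 6 concludes.

## 2 A Model of Habit Formation: Reversals and Routes

### 2.1 Repeated consumption and costs to change

In the model of [16], $x^k$ is the bundle of goods consumed in period $k$, the function $-f$ is the utility up to a constant, and $\lambda_k$ measures the impact of past experience. Raising the consumption of good $i$ by one unit costs $c_i^+>0$, and lowering it costs $c_i^->0$. The cost to change from $x$ to $y$ is thus

$$q_c(x,y)=\sum_{i=1}^n\max\{c_i^+(y_i-x_i),\,c_i^-(x_i-y_i)\}.\tag{2.1}$$

### 2.2 Reversals

Consider a path of finite total cost with limit $x^*$. Let $V_i^+(k)$ and $V_i^-(k)$ be the total increase and the total decrease of good $i$ after period $k$. Since $x_i^*-x_i^k=V_i^+(k)-V_i^-(k)$,

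$$\sum_{l\ge k}q_c(x^l,x^{l+1})-q_c(x^k,x^*)=\sum_{i=1}^n(c_i^++c_i^-)\min\{V_i^+(k),V_i^-(k)\}.\tag{2.2}$$

The right side is the amount spent on changes that are later undone. Convergence alone allows the consumer to go back and forth forever. Identity (1.3) says that this stops.

### 2.3 Routes to a habit

The numbers $\lambda_k$ vary unpredictably, so one might expect a continuum of ways to approach a given habit. Under the assumptions of Theorem 5.2 there are finitely many. The initial bundle and the experience select a route and set the pace along it, but do not affect the list of routes.

For a smooth utility, the routes obey an equimarginal rule (Corollary 5.4). All goods still being adjusted yield the same marginal gain in utility per unit of cost to change.

## 3 Preliminaries

We write $[f\le t]=\{x:f(x)\le t\}$, and $\overline B_r(x)$ for the closed Euclidean ball. A point is critical for $f$ if $0$ belongs to the limiting subdifferential of $f$ there.

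### 3.1 Definable sets and functions

We fix an o-minimal structure on the real field, and *definable* means definable in it with real parameters; see [9, 10]. Examples are the semialgebraic sets, the structure $\mathbb R_{\rm an}$ of globally subanalytic sets, and its extension by the exponential. The restriction of a real analytic function on $\mathbb R^n$ to a closed ball is definable in $\mathbb R_{\rm an}$.

Objects described by first-order formulas in definable data, such as limits and suprema, are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. We use the following standard facts.

**(D1) Monotonicity.** Outside a finite set, a definable function of one variable is $C^1$ and its derivative has locally constant sign. Its one-sided limits exist in $[-\infty,+\infty]$.

**(D2) Choice.** A definable family of nonempty sets has a definable selection.

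**(D3) Cell decomposition.** A definable map on an open set is $C^1$ on a dense open subset. We also need two special forms of cell decomposition.

(a) Let $\varphi>0$ be definable and continuous on $(0,\epsilon)$. Let finitely many definable subsets of the plane, and definable real functions on them, be given. After decreasing $\epsilon$, there are definable continuous functions $0=h_0<h_1<\dots<h_b=\varphi$ with the following property. Each *band*
$$Z_i=\{(t,r):0<t<\epsilon,\ h_{i-1}(t)<r<h_i(t)\}$$
is contained in or disjoint from each given set, and each given function is $C^1$ on the bands contained in its domain.

(b) Call *arc* a definable $C^1$ map on an interval $(0,\epsilon)$. A definable subset of $(0,+\infty)\times\mathbb R^n$ with discrete fibers is, over some $(0,\epsilon)$, a finite union of graphs of arcs.

**(D4) Dimension.** If all nonempty fibers of a definable map have dimension $d$, then the dimension of its domain is $d$ plus that of its image. A definable subset of $\mathbb R^d$ has dimension less than $d$ exactly when its interior is empty, and then it is Lebesgue null.

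**Lemma 3.1**

1. *A definable subset of $(0,+\infty)\times\mathbb R^d$ having points with arbitrarily small first coordinate contains the graph of an arc.*
2. *Let $w$ be definable on $(0,\epsilon)$, with finite limit $w(0^+)$ and $w\ge w(0^+)$. Then near $0$ the function $w$ is $C^1$, and either it is constant or $w'>0$.*

Proof: In (1), the projection on the first coordinate contains an interval $(0,\epsilon)$, and we apply (D2) and (D1). In (2), $w'$ has constant sign near $0$, and a negative sign would give $w<w(0^+)$. ∎

### 3.2 Polyhedral quasi distances

**Definition 3.1** *A polyhedral quasi distance is a function*
$$q(x,y)=\max_{0\le j\le m}\big(g_j(x)-g_j(y)\big),\qquad x,y\in\mathbb R^n,$$
*where $g_0=0$, the functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are continuous and definable, and $q(x,y)>0$ whenever $x\ne y$.*

Such a function is continuous, vanishes on the diagonal and satisfies the triangle inequality.

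**Example 3.1** An asymmetric norm is a sublinear function $p:\mathbb R^n\to\mathbb R$ that is positive off the origin. If its unit ball is a polytope, then $p$ is a maximum of finitely many linear forms, so $q(x,y)=p(x-y)$ is polyhedral. For $q_c$, the functions $g_j$ with $j\ge1$ are the $2^n$ forms $\langle \xi,\cdot\rangle$ with $\xi_i\in\{c_i^-,-c_i^+\}$.

**Example 3.2** Unit costs may depend on the level of consumption. If $C_i^\pm:\mathbb R\to\mathbb R$ are continuous, strictly increasing and definable, then
$$q(x,y)=\sum_i\max\{C_i^+(y_i)-C_i^+(x_i),\,C_i^-(x_i)-C_i^-(y_i)\}$$
is polyhedral. It need not be comparable to the Euclidean distance.

## 4 Proximal algorithm with polyhedral quasi distance

Except in Section 5.5, we assume:

$(\mathcal H_1)$ $f$ is proper and lower semicontinuous, and its restriction to each closed ball is definable;

$(\mathcal H_2)$ $q$ is a polyhedral quasi distance;

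$(\mathcal H_3)$ $\lambda_k\ge\lambda_->0$ for all $k$.

The algorithm is that of [16]:

1. Choose $x^0\in\operatorname{dom}f$.
2. Given $x^k$, choose $x^{k+1}$ satisfying (1.2).
3. Stop if $x^{k+1}=x^k$.

A *proximal sequence* is an infinite sequence generated in this way. We call (1.2) the $k$-th subproblem.

**Proposition 4.1** *Along a proximal sequence, $f(x^k)$ is strictly decreasing, and*
$$f(y)\le f(x^{k+1})\ \Longrightarrow\ q(x^k,y)\ge q(x^k,x^{k+1}).\tag{4.1}$$
*If such a point $y$ gives equality on the right, it also solves the $k$-th subproblem.*

Proof: Compare the value of the subproblem at $x^{k+1}$ with its values at $x^k$ and at $y$. ∎

The next estimate is a version of the length bounds in [13, 6, 7]. We prove it because $q$ is not assumed comparable to a norm.

**Proposition 4.2** *Let $B$ be a closed ball and $f^*\in\mathbb R$. Suppose that $S(t)=B\cap[f\le f^*+t]$ is nonempty for all $t>0$, and put $d(x,s)=\min_{y\in S(s)}q(x,y)$. There is a definable, continuous, strictly increasing function $\varphi$ on some $[0,\epsilon)$, with $\varphi(0)=0$, such that*
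$$d(x,s)\le\varphi(t)-\varphi(s)\qquad\text{for }x\in S(t),\ 0<s<t<\epsilon .$$

Proof: For $x\in S(t)$ set
$$\rho(t,x)=\lim_{s\uparrow t}\frac{d(x,s)}{t-s}\in[0,+\infty],\qquad\bar\rho(t)=\sup_{x\in S(t)}\rho(t,x).$$
Choose an arc with $\gamma(t)\in S(t)$ and $\rho(t,\gamma(t))\ge\min\{\bar\rho(t)/2,1/t\}$. Near $0$, each $g_j\circ\gamma$ is bounded, monotone and $C^1$. Hence
$$\Lambda(t)=\sum_j|g_j(\gamma(t))-g_j(\gamma(0^+))|$$
is $C^1$ near $0$, and $q(\gamma(t),\gamma(s))\le\Lambda(t)-\Lambda(s)$ for small $s<t$. It follows that $\rho(t,\gamma(t))\le\Lambda'(t)$.

As $\Lambda'$ is definable and integrable, $\Lambda'(t)<1/t$ near $0$. Therefore $\bar\rho\le2\Lambda'$ on some $(0,\epsilon)$. Put $\varphi(t)=t+2\Lambda(t)$.

Fix $t<\epsilon$ and $x\in S(t)$. On $(0,t]$, the function $d(x,\cdot)$ is definable and nonincreasing, and it vanishes at $t$. It is right continuous, because $S(s)$ is the intersection of the compact sets $S(s')$, $s'>s$. If $y$ attains $d(x,s)$ and $s'<s$, then
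$$0\le d(x,s')-d(x,s)\le d(y,s').$$
Since $\rho(s,y)\le\varphi'(s)$, the function $d(x,\cdot)$ is also left continuous, and its derivative is at least $-\varphi'$ outside a finite set. Integration over $[s,t]$ concludes the proof. ∎

**Proposition 4.3** *Every bounded proximal sequence converges to a point $x^*$, and $f(x^k)\to f(x^*)$. If $\varphi$ is given by Proposition 4.2 for $B=\overline B_1(x^*)$ and $f^*=f(x^*)$, then*
$$q(x^k,x^*)\le\varphi\big(f(x^k)-f(x^*)\big)\qquad\text{for large }k.\tag{4.2}$$
*If $q=q_c$, the point $x^*$ is critical.*

Proof: By lower semicontinuity, $f^*=\lim f(x^k)$ is finite. Apply Proposition 4.2 to any closed ball containing a tail of the sequence. By (4.1), for large $k$,
$$q(x^k,x^{k+1})\le\varphi(f(x^k)-f^*)-\varphi(f(x^{k+1})-f^*).$$
Thus $q(x^k,x^l)\le\varphi(f(x^k)-f^*)$ for $l>k$. Any two cluster points are therefore at quasi distance zero, so the sequence has a limit $x^*$.

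Passing to the limit in (1.2) gives
$$f(x^*)\le f^*\le f(y)+\frac{q^2(x^*,y)}{2\lambda_-}\qquad\text{for all }y .$$
The choice $y=x^*$ gives $f^*=f(x^*)$. For $q=q_c$ the last term is $O(\|y-x^*\|^2)$, so $x^*$ is critical. Finally, repeat the first argument with the ball $\overline B_1(x^*)$ and let $l\to\infty$ to obtain (4.2). ∎

## 5 Convergence along geodesics

In Sections 5.1–5.4 we fix $x^*\in\operatorname{dom}f$ and normalize $f(x^*)=0$. With $\varphi$ as in Proposition 4.3, set
$$N(x)=q(x,x^*),\qquad K(t)=\{x\in\overline B_1(x^*):f(x)\le t,\ N(x)\le\varphi(t)\},\quad0<t<\epsilon .$$
The sets $K(t)$ are compact and increase with $t$. They satisfy $K(s)=\bigcap_{t>s}K(t)$ and $\bigcap_{t>0}K(t)=\{x^*\}$. We shall decrease $\epsilon$ finitely many times, in a way that depends only on $f$, $q$ and $x^*$.

For a proximal sequence converging to $x^*$ we write
$$t_k=f(x^k),\qquad r_k=N(x^k).$$
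Then $t_k$ decreases strictly to $0$, we have $r_k>0$, and $x^k\in K(t_k)$ for large $k$.

### 5.1 Geodesic moves

Define
$$\delta_j(x)=N(x)-g_j(x)+g_j(x^*),\qquad0\le j\le m .$$
These functions are continuous and nonnegative, they vanish at $x^*$, and $\delta_0=N$. In particular,
$$\lim_{t\downarrow0}\ \max_{x\in K(t)}\delta_j(x)=0.\tag{5.1}$$

Write $y\preceq x$ if $\delta_j(y)\le\delta_j(x)$ for all $j$. This relation is closed and transitive, and $x^*\preceq x$ for every $x$. By the triangle inequality and Definition 3.1,
$$0\le q(x,y)+N(y)-N(x)=\max_j\big(\delta_j(y)-\delta_j(x)\big).$$
Hence
$$y\preceq x\iff q(x,y)=N(x)-N(y).\tag{5.2}$$

For $0<s<\epsilon$ put
$$M(x,s)=\max\{N(y):y\in K(s),\ y\preceq x\}.$$
Then $M(x,s)\le N(x)$, with equality if $x\in K(s)$. Also, $y\preceq x$ implies $M(y,s)\le M(x,s)$. The triangle inequality, (4.1) and (5.2) give, for large $k$,
$$r_{k+1}\ge r_k-q(x^k,x^{k+1})\ge M(x^k,t_{k+1}).\tag{5.3}$$

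The first lemma says that, near $x^*$, any definable condition can be preserved by a geodesic move.

**Lemma 5.1** *Let $A$ be a definable set of pairs $(t,x)$ with $x\in K(t)$. There is $\epsilon_A>0$ such that, whenever $(t,x)\in A$ and $0<s<t<\epsilon_A$, some point $y$ satisfies*
$$(s,y)\in A,\qquad y\preceq x,\qquad\delta_j(y)<\delta_j(x)\ \text{ for every $j$ with }\delta_j(x)>0 .$$

Proof: The triples $(t,s,x)$ with $(t,x)\in A$ and $0<s<t$ for which no such $y$ exists form a definable set. If the lemma fails, this set contains the graph of an arc $t\mapsto(s(t),\gamma(t))$. By (5.1) and Lemma 3.1, each $\delta_j\circ\gamma$ is either zero or strictly increasing near $0$. For small $t$, the point $y=\gamma(s(t))$ then has the required properties for the triple $(t,s(t),\gamma(t))$, a contradiction. ∎

Next we measure the cost of lowering the level $t$ by geodesic moves. For $x\in K(t)$ let
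$$\sigma(t,x)=\lim_{s\uparrow t}\frac{N(x)-M(x,s)}{t-s}\in[0,+\infty].$$
Put $F(t,r)=\{x\in K(t):N(x)=r\}$ and $D=\{(t,r):F(t,r)\neq\emptyset\}$. On $D$ define
$$\bar\sigma(t,r)=\sup_{x\in F(t,r)}\sigma(t,x).$$
All these objects are definable.

Suppose that $\gamma(t)\in K(t)$ on an open interval, that every $\delta_j\circ\gamma$ is nondecreasing there, and that $N\circ\gamma$ is differentiable. Then $M(\gamma(t),s)\ge N(\gamma(s))$ for $s<t$ in that interval, and so
$$\sigma(t,\gamma(t))\le(N\circ\gamma)'(t).\tag{5.4}$$

**Lemma 5.2** *After decreasing $\epsilon$, the following holds. For $t<\epsilon$ and $x\in K(t)$, the function $\mu=M(x,\cdot)$ is continuous on $(0,t]$, and $\mu'(s)\le\bar\sigma(s,\mu(s))$ outside a finite set.*

Proof: First, $\sigma(t,\cdot)$ is finite on $K(t)$ for small $t$. Otherwise there would be an arc with $\gamma(t)\in K(t)$ and $\sigma(t,\gamma(t))=+\infty$. By (5.1) and Lemma 3.1, inequality (5.4) applies to this arc near $0$, which is absurd.

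The function $\mu$ is definable and nondecreasing. It is right continuous, because the relation $\preceq$ is closed and $K(s)$ is the intersection of the compact sets $K(s')$, $s'>s$. If $y$ attains $\mu(s)$ and $s'<s$, then
$$0\le\mu(s)-\mu(s')\le N(y)-M(y,s').$$
As $\sigma(s,y)$ is finite, $\mu$ is left continuous. Wherever $\mu$ is differentiable, $\mu'(s)\le\sigma(s,y)\le\bar\sigma(s,\mu(s))$. ∎

### 5.2 A control function

The following proposition is the main step.

**Proposition 5.1** *After decreasing $\epsilon$, there are definable continuous functions $0=h_0<h_1<\dots<h_b=\varphi$ on $(0,\epsilon)$ with the following property. Each band $Z_i$ that meets $D$ is contained in $D$ and carries a $C^1$ function $u$ such that*
$$u>0,\qquad\partial_ru>0,\qquad\partial_tu+\bar\sigma\,\partial_ru\le0,\qquad\lim_{t\downarrow0}\ \sup_ru(t,r)=0.\tag{5.5}$$

Proof: *Step 1: a surface of slowest points.* The supremum defining $\bar\sigma(t,r)$ may not be attained. However, $F(t,r)$ is compact, so it contains a cluster point $z$ of a maximizing sequence. Such a point has the following property:

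$(*)$ for each real $\eta<\bar\sigma(t,r)$, every neighborhood of $z$ contains a point $x\in F(t,r)$ with $\sigma(t,x)>\eta$.

This property is definable. By (D2), choose a definable map $z(t,r)\in F(t,r)$ on $D$ satisfying $(*)$, and put $w_j=\delta_j\circ z$. Note that $w_0(t,r)=r$. By (5.1), $w_j(t,r)\to0$ as $t\downarrow0$, uniformly in $r$.

By (D3)(a), we may arrange that each band meeting $D$ is contained in $D$, and that on such a band:

- each $w_j$ is $C^1$, and is either positive or identically zero;
- $\bar\sigma$ is either finite and continuous, or identically $+\infty$.

Fix such a band $Z$. Let $P$ be the set of indices $j$ with $w_j>0$ on $Z$, so that $0\in P$. Call a real number $\eta$ *admissible* at a point of $Z$ if, at that point,
$$\partial_tw_j+\eta\,\partial_rw_j>0\qquad\text{for all }j\in P .$$

*Step 2: after decreasing $\epsilon$, every point of $Z$ has an admissible number.* Otherwise the set of points without one contains the graph of an arc $r=h(t)$. For $j\in P$, the function $t\mapsto w_j(t,h(t))$ is positive and tends to $0$. By Lemma 3.1, its derivative is positive near $0$. So $h'(t)$ is admissible at $(t,h(t))$ for small $t$, a contradiction.

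*Step 3: if $\eta$ is admissible at $(\bar t,\bar r)\in Z$, then $\bar\sigma(\bar t,\bar r)\le\eta$.* Suppose not. For small $\tau>0$, the point $(\bar t+\tau,\bar r+\eta\tau)$ lies in $Z$, and $\bar\sigma>\eta$ there. By $(*)$, the continuity of the $\delta_j$ and (D2), there is a definable curve $\Gamma(\tau)\in F(\bar t+\tau,\bar r+\eta\tau)$ such that
$$\sigma(\bar t+\tau,\Gamma(\tau))>\eta,\qquad|\delta_j(\Gamma(\tau))-w_j(\bar t+\tau,\bar r+\eta\tau)|\le\tau^2\quad\text{for all }j.\tag{5.6}$$

Thus $\delta_j(\Gamma(\tau))\to w_j(\bar t,\bar r)$ as $\tau\downarrow0$. Moreover, $\delta_j(\Gamma(\tau))\ge w_j(\bar t,\bar r)$ for small $\tau$. For $j\in P$ this follows from admissibility and (5.6). For $j\notin P$ it holds because $\delta_j\ge0=w_j$.

By Lemma 3.1, all the functions $\delta_j\circ\Gamma$ are nondecreasing near $0$. Since $N(\Gamma(\tau))=\bar r+\eta\tau$, inequality (5.4) gives $\sigma(\bar t+\tau,\Gamma(\tau))\le\eta$. This contradicts (5.6).

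*Step 4: choice of $u$.* At each point of $Z$, the admissible numbers form a nonempty open interval. Its left endpoint is
$$\eta^*=\max\{-\partial_tw_j/\partial_rw_j:\ j\in P,\ \partial_rw_j>0\},$$
where the index set contains $j=0$. By Step 3, $\bar\sigma\le\eta^*$.

Using (D3)(a) again, subdivide $Z$ so that on each new band one fixed index $j\in P$ satisfies $\partial_rw_j>0$ and attains this maximum. On that band, $u=w_j$ satisfies (5.5). ∎

### 5.3 Geodesic tails and exact rates

**Theorem 5.1** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and let $x^*\in\operatorname{dom}f$. There is a finite set $\Psi$ of definable, increasing, $C^1$ functions on intervals $(0,\epsilon')$, depending only on $f$, $q$ and $x^*$, with the following property. For every proximal sequence converging to $x^*$ there is $\psi\in\Psi$ such that, for all large $k$ and with $r_k=q(x^k,x^*)$,*

1. *$q(x^k,x^{k+1})=r_k-r_{k+1}$, and hence (1.3) holds;*
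2. *$f(x^k)-f(x^*)=\psi(r_k)$;*
3. *$r_k-r_{k+1}=\lambda_k\psi'(r_{k+1})$.*

Proof: Take $h_0,\dots,h_b$ from Proposition 5.1. For $i\ge1$, the function $h_i$ is positive and tends to $0$, so we may assume that it is $C^1$ with $h_i'>0$. Let $\Psi=\{h_1^{-1},\dots,h_b^{-1}\}$.

Apply Lemma 5.1 to the finitely many sets defined by $N(x)\ge h_i(t)$ and by $N(x)>h_i(t)$. After decreasing $\epsilon$, we have for $x\in K(t)$ and $0<s\le t<\epsilon$:
$$N(x)\ge h_i(t)\Rightarrow M(x,s)\ge h_i(s),\qquad N(x)>h_i(t)\Rightarrow M(x,s)>h_i(s).\tag{5.7}$$
By (5.3), each of the inequalities $r_k\ge h_i(t_k)$ and $r_k>h_i(t_k)$ persists once it holds for a large $k$. Since $0<r_k\le\varphi(t_k)$, the points $(t_k,r_k)$ eventually stay either in one band $Z_i$ or on the graph of one $h_i$ with $i\ge1$.

Suppose that they stay in $Z_i$. This band meets $D$, so it carries a function $u$ as in (5.5). Fix a large $k$ and put $\mu=M(x^k,\cdot)$.

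We claim that $(s,\mu(s))\in Z_i$ for all $s\in[t_{k+1},t_k]$. The bound $\mu(s)>h_{i-1}(s)$ follows from (5.7). If $\mu(s)\ge h_i(s)$ and $y$ attains $\mu(s)$, then (5.3) and (5.7) give
$$r_{k+1}\ge M(x^k,t_{k+1})\ge M(y,t_{k+1})\ge h_i(t_{k+1}),$$
which is false. This proves the claim.

By Lemma 5.2 and (5.5), the function $s\mapsto u(s,\mu(s))$ is continuous on $[t_{k+1},t_k]$, with nonpositive derivative outside a finite set. Using $\mu(t_k)=r_k$, inequality (5.3) and $\partial_ru>0$, we obtain
$$u(t_{k+1},r_{k+1})\ge u(t_{k+1},\mu(t_{k+1}))\ge u(t_k,r_k).$$
So $u(t_k,r_k)$ is positive and eventually nondecreasing. By (5.5) it also tends to $0$, a contradiction.

Hence $r_k=h(t_k)$ for large $k$, where $h$ is one of $h_1,\dots,h_b$. This is (2), with $\psi=h^{-1}$. Now (5.3) and (5.7) give
$$r_{k+1}\ge r_k-q(x^k,x^{k+1})\ge M(x^k,t_{k+1})\ge h(t_{k+1})=r_{k+1},$$
which proves (1).

For (3), apply Lemma 5.1 to the set defined by $N(x)=h(t)$. For large $k$ and each $r\in(0,r_k)$, it gives a point $y\preceq x^k$ with $N(y)=r$ and $f(y)\le\psi(r)$. Testing the $k$-th subproblem with $y$ shows that $r_{k+1}$ minimizes
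$$\psi(r)+\frac{(r_k-r)^2}{2\lambda_k}$$
over $(0,r_k)$. The derivative vanishes at $r_{k+1}$, which is (3). ∎

**Remark 5.1** Statements (1) and (2) use the form of the subproblem only through Proposition 4.1 and the limit $f(x^k)\to f(x^*)$. They remain true if $q^2$ is replaced by any continuous, strictly increasing function of $q$ vanishing at $0$, such as the disutilities of [2].

**Corollary 5.1** *Assume $(\mathcal H_1)$, $(\mathcal H_3)$ and $q=q_c$. Along every bounded proximal sequence, each coordinate is eventually monotone.*

Proof: Combine Proposition 4.3, Theorem 5.1 and (2.2). ∎

**Corollary 5.2** *In Theorem 5.1, suppose that the structure is $\mathbb R_{\rm an}$ and that $\{\lambda_k\}$ is bounded. There is a finite set of pairs $(a,\nu)$, with $a>0$ and $\nu>1$ rational, depending only on $f$, $q$ and $x^*$, such that every proximal sequence converging to $x^*$ satisfies the following for one of these pairs:*

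1. *if $\nu>2$, then $r_k\sim\big(a\nu(\nu-2)\sum_{l<k}\lambda_l\big)^{-1/(\nu-2)}$;*
2. *if $\nu=2$, then $r_k\prod_{l<k}(1+2a\lambda_l)$ has a finite positive limit;*
3. *if $\nu<2$, then $r_{k+1}\sim\big(r_k/(a\nu\lambda_k)\big)^{1/(\nu-1)}$.*

Proof: Each $\psi\in\Psi$ has a convergent Puiseux expansion at $0$ [10]. Thus $\psi'(r)=a\nu r^{\nu-1}(1+O(r^\kappa))$, with $a,\nu,\kappa>0$ and $\nu$ rational. For the function $\psi$ attached to the sequence, $\psi'(r_{k+1})\le r_k/\lambda_-\to0$, so $\nu>1$. The recursion reads
$$r_k/r_{k+1}=1+a\nu\lambda_kr_{k+1}^{\nu-2}\big(1+O(r_{k+1}^\kappa)\big).$$

If $\nu>2$, it gives $r_{k+1}^{2-\nu}-r_k^{2-\nu}\sim a\nu(\nu-2)\lambda_k$, and we sum over $k$. If $\nu=2$, then $r_k$ decays geometrically, so the product of the error factors converges. If $\nu<2$, the second term on the right dominates. ∎

### 5.4 Finitely many routes

For $J\subset\{0,\dots,m\}$, let $O_J$ be the set of points $x$ such that $\delta_j(x)=0$ exactly when $j\in J$. By Theorem 5.1 and (5.2), each sequence $\delta_j(x^k)$ is eventually nonincreasing. So a proximal sequence converging to $x^*$ eventually stays in one set $O=O_J$, and it satisfies $r_k=h(t_k)$ for one $h\in\{h_1,\dots,h_b\}$.

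For each of the finitely many pairs $(O,h)$, put
$$E=\{(t,x):x\in K(t)\cap O,\ N(x)=h(t)\}.$$
Let $E_{\rm loc}$ be the set of $(t,x)\in E$ such that $x$ is a local maximizer of $N$ on $O\cap[f\le t]$. Define $E_{\rm str}$ in the same way with strict local maximizers. These sets are definable.

**Lemma 5.3** *Let a proximal sequence converge to $x^*$, and let $(O,h)$ be its pair. Then $(t_k,x^k)\in E_{\rm loc}$ for large $k$. If the $k$-th subproblem has a unique solution for large $k$, then $(t_k,x^k)\in E_{\rm str}$ for large $k$.*

Proof: Let $A=E\setminus E_{\rm loc}$ for the first assertion, and $A=E\setminus E_{\rm str}$ for the second. Suppose that $(t_k,x^k)\in A$ for a large $k$. Lemma 5.1 gives a point $y$ with $(t_{k+1},y)\in A$ and $\delta_j(y)<\delta_j(x^k)$ for all $j\notin J$.

Every $y'\in O$ close to $y$ therefore satisfies $y'\preceq x^k$. If also $f(y')\le t_{k+1}$, then (5.2), (4.1) and Theorem 5.1 give
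$$r_k-N(y')=q(x^k,y')\ge q(x^k,x^{k+1})=r_k-N(y).$$
So $(t_{k+1},y)\in E_{\rm loc}$. If in addition $N(y')=N(y)$, then both $y$ and $y'$ solve the $k$-th subproblem, by Proposition 4.1. Under uniqueness this forces $y'=y$, so $(t_{k+1},y)\in E_{\rm str}$. In both cases we contradict $(t_{k+1},y)\in A$. ∎

When $q=q_c$, Example 3.1 shows that $O$ is the set of points for which $x-x^*$ has a prescribed sign pattern. Let $I$ be the set of coordinates with nonzero sign, and let $\mathbb R^I\subset\mathbb R^n$ be the corresponding coordinate subspace. Then $O$ is open in $x^*+\mathbb R^I$, and
$$N(x)=\langle\ell,x-x^*\rangle\ \text{ on }O,\qquad\text{where }\ell\in\mathbb R^I,\quad\ell_i=\begin{cases}c_i^-&\text{if }x_i>x_i^*,\\-c_i^+&\text{if }x_i<x_i^*.\end{cases}\tag{5.8}$$

The genericity argument in the next proof is a standard one; compare [4].

**Theorem 5.2** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and let $x^*\in\operatorname{dom}f$.*

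1. *There is a finite set of arcs, depending only on $f$, $q$ and $x^*$, with the following property. If a proximal sequence converges to $x^*$ and its subproblems have unique solutions for large $k$, then one of these arcs $\gamma$ satisfies*
$$x^k=\gamma\big(f(x^k)-f(x^*)\big)\qquad\text{for all large }k.\tag{5.9}$$
2. *Let $q=q_c$. For all $c=(c^+,c^-)\in(0,+\infty)^{2n}$ outside a Lebesgue null set depending only on $f$ and $x^*$, the same conclusion holds without the uniqueness assumption.*

Proof: (1) For fixed $t$, the points of the fiber of $E_{\rm str}$ are strict local maximizers with the same value $h(t)$, so they form a discrete set. By (D3)(b), near $t=0$ the set $E_{\rm str}$ is a finite union of graphs of arcs. We take all these arcs, for all pairs $(O,h)$.

By Lemma 5.3, for large $k$ we have $x^k=\gamma(t_k)$ for one of them. Lemma 5.1, applied to the graph of $\gamma$, gives $\gamma(t_{k+1})\preceq x^k$. Hence $q(x^k,\gamma(t_{k+1}))=r_k-r_{k+1}$, and $\gamma(t_{k+1})$ solves the $k$-th subproblem by Proposition 4.1. Uniqueness gives $x^{k+1}=\gamma(t_{k+1})$, and (5.9) follows by induction.

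(2) For nonempty $I\subset\{1,\dots,n\}$, let
$$T_I(t)=\{v\in\mathbb R^I:\|v\|<2,\ f(x^*+v)\le t\}.$$
Let $W_I$ be the set of $(t,\ell)\in\mathbb R\times\mathbb R^I$ such that $\langle\ell,\cdot\rangle$ has two distinct local maximizers on $T_I(t)$ with the same value. This set is definable and does not depend on $c$.

For fixed $t$, the fiber of $W_I$ has empty interior. Otherwise, (D2) and (D3) would give two $C^1$ selections $v_1(\ell)\ne v_2(\ell)$ of local maximizers on an open set, with $\langle\ell,v_1(\ell)\rangle=\langle\ell,v_2(\ell)\rangle$. The function $\ell'\mapsto\langle\ell,v_i(\ell')\rangle$ has a local maximum at $\ell'=\ell$. So the gradient of $\ell\mapsto\langle\ell,v_i(\ell)\rangle$ is $v_i(\ell)$. This forces $v_1=v_2$, a contradiction.

By (D4), $\dim W_I\le|I|$. Let $X_I$ be the set of $\ell$ such that $(t,\ell)\in W_I$ for all $t$ in some open interval. By (D4) again, $\dim X_I<|I|$.

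Discard the vectors $c$ for which one of the finitely many forms (5.8) belongs to the corresponding $X_I$. They form a null set. For any other $c$, each of these forms satisfies $(t,\ell)\notin W_I$ for small $t>0$. The fibers of $E_{\rm loc}$ then have at most one point. So near $t=0$, the set $E_{\rm loc}$ is empty or is the graph of a single arc, and Lemma 5.3 gives (5.9). ∎

**Corollary 5.3** *Assume $(\mathcal H_1)$, $(\mathcal H_3)$ and $q=q_c$. The conclusion (5.9) holds for all bounded proximal sequences in each of the following cases:*

1. *for every $c$, if $f$ is strictly convex;*
2. *for almost every $c$, if the critical points of $f$ are isolated.*

*Whenever (5.9) holds, the secants $(x^k-x^*)/\|x^k-x^*\|$ converge, and every definable set contains either finitely many iterates or all but finitely many.*

Proof: In case (1), the subproblems are strictly convex. In case (2), Proposition 4.3 shows that all limits lie in a countable set independent of $c$, and we take the union of the corresponding null sets.

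The secants converge by (D1). For a definable set $Y$, the set $\{t:\gamma(t)\in Y\}$ either contains or misses an interval $(0,\epsilon)$. ∎

The next statement needs neither uniqueness nor generic costs.

**Corollary 5.4** *Assume $(\mathcal H_1)$, $(\mathcal H_3)$ and $q=q_c$. Let a proximal sequence converge to $x^*$, and let $f$ be $C^1$ near $x^*$. Put $\theta_k=q_c(x^{k-1},x^k)/\lambda_{k-1}>0$. For large $k$,*
$$\partial_if(x^k)=\theta_kc_i^-\ \text{ if }x_i^k>x_i^*,\qquad\partial_if(x^k)=-\theta_kc_i^+\ \text{ if }x_i^k<x_i^* .$$

Proof: By Lemma 5.3 and (5.8), no $v\in\mathbb R^I$ satisfies $\langle\ell,v\rangle>0>\langle\nabla f(x^k),v\rangle$. As $\ell\ne0$, it follows that $(\partial_if(x^k))_{i\in I}=\theta\ell$ for some real $\theta$.

Some coordinate $i\in I$ changed between $x^{k-1}$ and $x^k$, and by Corollary 5.1 it moved toward $x_i^*$. Differentiating the $(k-1)$-th subproblem in this coordinate gives $\partial_if(x^k)=\theta_k\ell_i$. So $\theta=\theta_k$. ∎

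Thus the tail lies in the set where the gradient of $f$ restricted to $x^*+\mathbb R^I$ is parallel to the fixed vector $\ell$. When this set is a curve, it is a polar curve in the sense of singularity theory [18].

### 5.5 The role of the hypotheses

We use the following theorem of Klee [12]. A compact convex set in $\mathbb R^n$, $n\ge2$, with the origin in its interior is a polytope if all its two-dimensional sections through the origin are polygons.

**Theorem 5.3** *Let $p$ be an asymmetric norm on $\mathbb R^n$, let $q(x,y)=p(x-y)$, and let $\lambda_k=1/2$. The following are equivalent:*

1. *the unit ball of $p$ is a polytope;*
2. *for every proper lower semicontinuous semialgebraic $f$, every convergent proximal sequence satisfies (1.3) for large $k$.*

Proof: Theorem 5.1 shows that (1) implies (2).

Suppose that (1) fails. By Klee's theorem, some plane section of the unit ball through the origin has infinitely many extreme points. A sequence of them converges, from one side, to a point $e$ with $p(e)=1$. So there is a vector $e'$, independent of $e$, such that these extreme points are positive multiples of vectors $e+se'$ with $s\downarrow0$. The function $Q(s)=p(e+se')$ is positive, convex and Lipschitz. It is not affine on any interval $[0,s']$ with $s'>0$, since otherwise these points would eventually be interior to a segment of the ball.

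Let $\gamma(s)=se+s^2e'$. Define $f(\gamma(s))=s^2$ for $s\in[0,1]$, and $f=+\infty$ elsewhere. In the subproblem at $\gamma(s)$, the points $\gamma(\tau)$ with $\tau>s$ are worse than $\gamma(s)$. On $[0,s]$ its objective is
$$\Phi_s(\tau)=\tau^2+(s-\tau)^2Q(s+\tau)^2 .$$
The left derivative at $\tau=s$ is $2s>0$. The right derivative at $\tau=0$ is $2sQ(s)\big(sQ'_+(s)-Q(s)\big)$, which is negative for small $s>0$.

Starting from a small $s_0>0$, we therefore obtain a proximal sequence $x^k=\gamma(s_k)$ with $0<s_{k+1}<s_k$. The limit $\bar s$ of $s_k$ minimizes $\Phi_{\bar s}$ on $[0,\bar s]$, so $\bar s=0$. Thus $x^k\to0$.

Suppose that (1.3) holds for some $k$. Choose $\xi$ with $\langle\xi,\cdot\rangle\le p$ and $\langle\xi,x^k\rangle=p(x^k)$. Then
$$\sum_{l\ge k}\langle\xi,x^l-x^{l+1}\rangle=p(x^k)=\sum_{l\ge k}p(x^l-x^{l+1}),$$
so equality holds term by term. Dividing by $s_l-s_{l+1}$, we see that $Q$ agrees with its affine minorant $s\mapsto\langle\xi,e+se'\rangle$ at all the points $s_l+s_{l+1}$, $l\ge k$. These points tend to $0$. By convexity and continuity, $Q$ is affine on $[0,s_k+s_{k+1}]$, a contradiction. ∎

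Definable functions satisfy the Kurdyka-Łojasiewicz inequality [13, 5]. That inequality is enough for the convergence theorem of [16], but not for Theorem 5.1.

**Example 5.1** Take $n=2$, $c_i^\pm=1$ and $\lambda_k=9/8$. For $k\ge0$ put
$$x^k=2^{-k}\Big(1,\frac{(-1)^k}{24}\Big),\qquad\xi^k=2^{-k}\big(1,-(-1)^k\big),$$
$$f_k(x)=\tfrac12\,4^{-k}+\langle\xi^k,x-x^k\rangle+\tfrac18\|x-x^k\|^2,\qquad f=\sup_kf_k .$$
The function $f$ is finite and strongly convex, so it satisfies the Kurdyka-Łojasiewicz inequality [1].

For $l\ne k$, let $\alpha=2^{k-l}-1$ and $\beta=((-2)^{k-l}-1)/24$. Then $|\alpha|\ge1/2$ and $|\beta|\le|\alpha|/8\le\alpha^2/4$. Hence
$$4^k\big(f_l(x^l)-f_k(x^l)\big)=\tfrac12\alpha^2+\beta-\tfrac18(\alpha^2+\beta^2)\ge0 .$$
It follows that $f(x^l)=f_l(x^l)$ and $\xi^l\in\partial f(x^l)$ for every $l$.

We have $x^{k-1}-x^k=2^{-k}(1,-(-1)^k/8)$. So the gradient of $q_c^2(x^{k-1},\cdot)/(2\lambda_{k-1})$ at $x^k$ is $-\xi^k$. By strict convexity, $\{x^k\}$ is the unique proximal sequence starting at $x^0$. Its second coordinate reverses in every period, and for every $k$ the left side of (1.3) is $27/25$ times the right side.

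Finally, Theorem 5.2 needs some assumption excluding ties.

**Example 5.2** Take $f(x)=(x_1+x_2)^2$, $c_i^\pm=1$ and $\lambda_k=1/2$. At a point $x$ with positive coordinates, every $y\le x$ with $y_1+y_2=(x_1+x_2)/2$ solves the subproblem. Thus $x^k=2^{-k}(2,1)$ for even $k$, and $x^k=2^{-k}(1,2)$ for odd $k$, define a proximal sequence. It satisfies (1.3), but its secants do not converge.

## 6 Conclusions

For definable objectives, polyhedral costs to change and parameters $\lambda_k$ bounded away from zero, a bounded proximal sequence is eventually an exact geodesic, governed by one of finitely many scalar recursions. When the steps are unique, it ends on one of finitely many arcs attached to its limit. In the model of [16] with such data, the consumer stops undoing earlier changes after finitely many periods, although the final habit is unknown to the consumer.

Our proof gives no bound on the number of reversals that occur before that time. We do not know whether this number can be bounded independently of the initial bundle and of the experience.
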